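# A Minimax Theory For The Common Dose Effect In Partly Labelled Cox Mixtures With Any Number Of Classes And Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dual Cox model of Chen, Hu and Zhou describes a trial population as a mixture of responders and non-responders, with the class recorded for only some patients. Its variance formula adds the information from labelled and unlabelled patients. This suggests that root-$n$ accuracy might survive when labels are scarce. We determine how far that is possible.

We consider $K\ge2$ latent classes, $J\ge2$ randomized dose levels, and a scalar dose coefficient that is common to the classes and bounded away from zero. The baseline hazards are arbitrary between two positive constants, the class probabilities are bounded below, and censoring is independent. For all $K$ and $J$, and any number $m$ of labels among $n$ patients, we find the minimax rate up to constant factors. We treat labels assigned blind to the outcomes and labels requested adaptively. In both cases, labels from a single arm suffice.

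When $K<J<2K$, the blind rate has three regimes, governed by the least odd integer $r\ge J/(2K-J)$. With two classes and three arms it is $n^{-2/5}$ up to $m=n^{1/5}$, then $n^{-1/4}m^{-3/4}$ up to $m=n^{3/13}$, and then $n^{-2/5}m^{-1/10}$. In the last regime, adaptive labelling cannot improve the rate.

## 1 Introduction

### 1.1 Medical Research Background

Patients on the same cancer therapy can have very different courses. A response assessment or a biomarker assay may reveal the class to which a patient belongs, but it can be expensive, or available in only one arm. Survival is recorded for everyone. A trial designer therefore needs to know how many patients to classify, and which ones.

### 1.2 Statistical Background And Main Result

Chen, Hu and Zhou [1] give each of two classes its own Cox model. For a fixed labelled fraction, their Theorem 2 states a root-$n$ normal limit. Its inverse covariance is a convex combination of two positive definite matrices, one for labelled and one for unlabelled patients. A variance of this form stays bounded as the labelled fraction tends to zero.

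We ask what any procedure can guarantee, uniformly over the parameters, from $m$ labels among $n$ patients. The target is a nonzero dose coefficient shared by $K$ classes in a trial with $J$ arms. For $J<2K$, define

$$
r=\text{the least odd integer}\ \ge \frac{J}{2K-J},
$$

$$
s_1=\Big(\frac mn\Big)^{\frac1{2J-1}},\qquad
s_2=\max\Big\{n^{-\frac1{2J-1}},\ \Big(\frac{m^r}{n}\Big)^{\frac1{2J-1-r}}\Big\}.
$$

Under the conditions of Section 3.1, we prove that the minimax errors for blind and adaptive labelling satisfy

$$
R_{\rm b}(m,n)\asymp\{n\min(s_1,s_2)\}^{-1/2},\qquad
R_{\rm a}(m,n)\asymp(ns_1)^{-1/2}
\tag{1}
$$

for all $1\le m\le n$. For $J\ge2K$, both have order $n^{-1/2}$.

The exponent $r$ is odd because of a reflection. A suitable cluster of $k$ similar classes can be reflected about its centre without changing the first $2k-2$ moments of their cumulative hazards. The hardest alternatives of this kind divide the $K$ classes among several clusters. Lemma 1 shows that no other arrangement is harder.

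### 1.3 Paper Structure

Section 2 reviews earlier work and gives the model and the estimator. Section 3 proves the upper and lower bounds. Section 4 works out their consequences for trials, and Section 5 concludes.

## 2 A Theory For Partly Labelled Cox Mixtures

### 2.1 Literature Review

#### 2.1.1 Cox Models With Missing Classes

With a common coefficient, a Cox mixture is a stratified Cox model with missing strata. Detais and Dupuy [2] study its nonparametric maximum likelihood estimator. Nan, Emond and Wellner [3] derive information bounds for Cox regression with missing data. Together with [1], these are the closest earlier works known to us. They hold the missingness mechanism fixed as the sample grows.

#### 2.1.2 Mixed Proportional Hazards Models

In these models the latent baseline hazards are proportional to one another, and there are no labels. Elbers and Ridder [4] identify the regression effect from short durations, and Horowitz [5] uses short durations with a bias correction for estimation. Hahn [6] shows that the information can be singular. We borrow the idea of working near time zero. Our baselines need not be proportional.

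#### 2.1.3 Moment Matching In Finite Mixtures

Heinrich and Kahn [7] and Wu and Yang [8] obtain minimax rates for parametric mixtures by matching moments. The use of interpolation and sign changes in Lemma 1 follows this literature, and its case $q=2K$ is essentially known. Feller et al. [9] observe that, with two Gaussian components and known weights, the order of the components first appears in the third moment; see also [10]. This is the simplest case of the reflection used below.

#### 2.1.4 The Value Of Labels

Castelli and Cover [11] show that labelled and unlabelled observations contribute additively when only the mixing proportion is unknown. For symmetric mixtures of two Gaussians, Ţifrea et al. [12] find that combining the two samples does not beat the better of the two separate rates, up to logarithms. In our model the combination can beat both by a power of $n$.

### 2.2 The Model And An Early-Failure Estimator

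#### 2.2.1 Assumptions And Notations

There are $n$ independent and identically distributed patients. A patient has a dose $X\in\{x_1<\dots<x_J\}$, a class $Z\in\{1,\dots,K\}$ with probabilities $\pi=(\pi_k)$, and a survival time $T$ with hazard

$$
h(t\mid X=x,Z=k)=h_k(t)e^{\beta x}.
$$

Write $H_k(t)=\int_0^th_k$ and $\theta_j=e^{\beta x_j}$. With censoring time $U$, we observe $X$, $Y=T\wedge U$ and $\delta=1\{T\le U\}$ for everyone. We observe $Z$ for at most $m$ patients, under one of two kinds of design.

- **Blind designs.** The labelled set depends only on the doses and on independent randomization. Examples are a random subsample and, as in [1], patients from one designated arm.
- **Adaptive designs.** Labels are requested one at a time. Each request may depend on all the survival data, on earlier answers and on independent randomization.

Fix $\alpha\in(0,1/2)$. Let $R_{\rm b}(m,n)$ be the infimum of the $\epsilon$ for which some blind design and some estimator satisfy

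$$
\sup_{\beta,\pi,h}P(|\hat\beta-\beta|>\epsilon)\le\alpha .
$$

The supremum is over the parameter set of Section 3.1. Define $R_{\rm a}(m,n)$ in the same way for adaptive designs, so that $R_{\rm a}\le R_{\rm b}$.

#### 2.2.2 Motivation

For a time $t$, put $a_k=H_k(t)/t$. Fix any arm $d$ as the designated arm, and define

$$
\begin{aligned}
F_j&=P(T\le t\mid X=x_j)=\sum_k\pi_k(1-e^{-t\theta_ja_k}),\\
G_k&=P(T\le t,Z=k\mid X=x_d)=\pi_k(1-e^{-t\theta_da_k}).
\end{aligned}
\tag{2}
$$

The expansion of $F_j$ in powers of $t$ involves the successive moments of $a_Z$. The $J$ arms can separate $\beta$ from the first $J-1$ moments. The next moment leaves an error of order $t^{J-1}$, and the labels serve to reduce that error.

#### 2.2.3 The Algorithm

Let $t_0$ be the constant of Lemma 2, and suppose that $J<2K$.

1. Set $t=t_0s$, where $s=\min(s_1,s_2)$ for the blind design and $s=s_1$ for the adaptive design.
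2. Let $\hat S_U(u)$ be the pooled Kaplan–Meier estimate of $S_U(u)=P(U\ge u)$. Put $w_i=\delta_i1\{Y_i\le t\}/\hat S_U(Y_i)$. Let $\hat F_j$ be the average of the $w_i$ in arm $j$.
3. Obtain the labels.
   - *Blind design.* Label the first $m$ patients of arm $d$, or the whole arm if it is smaller. Over these patients, let $\hat\pi_k$ and $\hat G_k$ be the averages of $1\{Z_i=k\}$ and $w_i1\{Z_i=k\}$. Put $b=(1+mt)^{-1/2}$.
   - *Adaptive design.* Obtain $\hat\pi$ in the same way from $\lfloor m/2\rfloor$ labels. Then draw and label $\lfloor m/2\rfloor$ patients from arm $d$, with replacement and with probabilities proportional to $w_i$. Let $\hat G_k$ be $\hat F_d$ times the fraction of draws in class $k$. Put $b=m^{-1/2}$.
4. With $F$ and $G$ given by (2), minimize
$$
\sqrt{n/t}\,|\hat F-F|+(tb)^{-1}|\hat G-G|+\sqrt m\,|\hat\pi-\pi|
\tag{3}
$$
over the compact set of $(\beta,\pi,a)$ allowed by Section 3.1. Return the coordinate $\hat\beta$ of a measurable minimizer.

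Empty averages are zero, and no draws are made if all weights vanish. If $J\ge2K$, take $t=t_0$, request no labels, and keep only the first term of (3).

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Fix integers $J,K\ge2$.

**A.** Each dose has a fixed positive probability, and $Z$ is independent of $X$.

**B.** The coefficient $\beta$ ranges over a compact interval $\mathcal B$ with nonempty interior, and $0\notin\mathcal B$.

**C.** The vector $\pi$ ranges over the probability vectors with all $\pi_k\ge\eta$, where $0<\eta<1/K$.

**D.** Each $h_k$ ranges over the measurable functions with $1/L\le h_k\le L$, where $L>1$.

**E.** The censoring time $U\in(0,1]$ is independent of $(X,Z,T)$ and has a fixed law with $P(U=1)>0$.

Constants may depend on these fixed quantities and on $\alpha$. They never depend on $m$, $n$ or the unknown parameters. The algorithm does not use the censoring law, and the lower bounds hold even if that law is known. Vector norms are maximum norms.

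We use two elementary facts. First, if $J<2K$, then $r=1$ exactly when $J\le K$, and

$$
r<2J-2. \tag{4}
$$

Indeed, $r=1$ for $J=2$, $r\le3$ for $J=3$, and $r\le J+1$ always.

Second, for $2\le q\le J$ and $\beta\ne0$,

$$
(x_j\theta_j)_{j\le q},\ (\theta_j)_{j\le q},\ \dots,\ (\theta_j^{q-1})_{j\le q}\quad\text{form a basis of }\mathbb R^q. \tag{5}
$$

A linear relation would give a function $c\log\theta+P(\theta)$, with $\deg P\le q-2$, that has $q$ positive zeros. By Rolle's theorem, $c+\theta P'(\theta)$ has $q-1$ zeros and so vanishes identically. Hence $c=0$ and $P=0$.

### 3.2 The Upper Bound

Put $q=\min(J,2K)$. For a function on $[-M,M]$, write $\|\psi\|=\max_{1\le i\le q}\sup|\psi^{(i)}|$.

**Lemma 1 (Moment comparison with labels).** *Let the probability measures $\nu$ and $\tilde\nu$ put masses $\pi_k$ and $\tilde\pi_k$ at points $a_k$ and $\tilde a_k$ of $[-M,M]$, for $k\le K$. Put $\Delta_i=\int v^i\,d(\tilde\nu-\nu)$. Then every $\psi\in C^q[-M,M]$ satisfies*

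$$
\Big|\int\psi\,d(\tilde\nu-\nu)\Big|\le C\|\psi\|\Big(\sum_{i=1}^{q-1}|\Delta_i|+E\Big),
$$

*where $E=0$ if $J\ge2K$, and $E=|\tilde\pi-\pi|+|\tilde a-a|^r$ if $J<2K$. The constant depends only on $J$, $K$ and $M$.*

*Proof.* Let $W(v)=(\tilde\nu-\nu)((v,\infty))$ and $\Sigma=\sum_{i<q}|\Delta_i|$. Integration by parts gives $\int\psi\,d(\tilde\nu-\nu)=\int\psi'W$. In particular, $|\int IW|\le C\Sigma$ for every polynomial $I$ of degree at most $q-2$ with bounded coefficients.

It suffices to find a monic polynomial $P$ of degree at most $q-1$, with all roots in $[-M,M]$, such that

$$
\int|PW|\le C(\Sigma+E). \tag{6}
$$

To see this, interpolate $\psi'$ at the roots of $P$, counted with multiplicity. Newton's formula gives $\psi'=I+O(\|\psi\|\,|P|)$, where $I$ has degree at most $q-2$ and coefficients $O(\|\psi\|)$.

If $q=2K$, the step function $W$ has at most $2K-2$ sign changes. Put a simple root of $P$ at each of them. Then $\int|PW|=|\int PW|\le C\Sigma$.

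Now let $q=J<2K$. Replacing $\tilde\pi$ by $\pi$ changes the integral by $O(\|\psi\||\tilde\pi-\pi|)$ and each $\Delta_i$ by $O(|\tilde\pi-\pi|)$. We may therefore assume that $\tilde\pi=\pi$. Put $u=|\tilde a-a|$. Then $W$ vanishes outside the $K$ closed intervals joining $a_k$ to $\tilde a_k$, and $\int|W|\le u$. If $r=1$, take $P=1$.

Suppose that $r\ge3$. Call the connected components of the union of these intervals *clusters*. A cluster made of $k$ intervals has length at most $Ku$, and $W$ has at most $2k-1$ constant pieces on it. Call the cluster *large* if $2k-1\ge r$. Otherwise call it *small*; then $2k-1\le r-2$, because $r$ is odd.

Let there be $g$ clusters, of which $\ell$ are large, and put

$$
Q=\ell(r-1)+\sum_{\text{small}}(2k-1).
$$

The numbers $2k-1$ sum to $2K-g$ over all clusters. Hence

$$
Q\le2K-g-\ell,\qquad Q\le(r-2)g+\ell\le(r-2)(g+\ell).
$$

If $g+\ell>2K-J$, the first inequality gives $Q<J$. Otherwise the second gives $Q\le(r-2)(2K-J)<J$, by the minimality of $r$. In both cases $Q\le J-1$.

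Let $P_1$ be monic, with a root of multiplicity $r-1$ in each large cluster. Then $P_1\ge0$, and its integral over the large clusters is $O(u^r)$. If there is no small cluster, $P=P_1$ satisfies (6).

Otherwise, list the nonzero pieces of $W$ on the small clusters from left to right. Let $P_2$ be monic, with one root between each two consecutive pieces of opposite sign. The product $P=P_1P_2$ has degree at most $Q-1\le J-2$, and $PW$ has one sign on the small clusters. Therefore

$$
\int|PW|\le\Big|\int PW\Big|+2\int_{\text{large}}|PW|\le C(\Sigma+u^r).\qquad\square
$$

**Lemma 2 (Stability).** *There is $t_0\in(0,1)$ such that, for $0<t\le t_0$, any two admissible triples $(\beta,\pi,a)$ and $(\tilde\beta,\tilde\pi,\tilde a)$ in (2) satisfy*

$$
|\tilde\beta-\beta|\le C\frac{|\tilde F-F|}{t}+Ct^{J-1}\Big\{|\tilde\pi-\pi|+\Big(\frac{|\tilde G-G|}{t}\Big)^r\Big\}.
$$

*For $J\ge2K$, the second term is omitted.*

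*Proof.* Put $\varepsilon=\tilde\beta-\beta$ and $u=|\tilde F-F|/t$. The ratios $F_j/t$ are bounded above and away from zero, and $\log(F_2/F_1)=\beta(x_2-x_1)+O(t)$. Thus $|\varepsilon|\le C(u+t)$. Since $\varepsilon$ is bounded, $\varepsilon^2\le C(u+t|\varepsilon|)$.

Use the notation of Lemma 1, and let $\tilde\mu\ge1/L$ be the mean of $\tilde\nu$. With the mixing law held at $\tilde\nu$, changing $\beta$ to $\tilde\beta$ changes $F_j/t$ by

$$
\varepsilon\tilde\mu x_j\theta_j+O(\varepsilon^2+t|\varepsilon|).
$$

For the change of mixing law, write

$$
\frac{1-e^{-t\theta_jv}}t=\sum_{i=1}^{q-1}\frac{(-t)^{i-1}\theta_j^iv^i}{i!}+t^{q-1}\psi_j(v),\qquad\|\psi_j\|\le C,
$$

and apply Lemma 1 to $\psi_j$. With $S=|\varepsilon|+\sum_{i<q}t^{i-1}|\Delta_i|$, we obtain

$$
\Big|\varepsilon\tilde\mu x_j\theta_j+\sum_{i<q}\frac{(-t)^{i-1}\Delta_i}{i!}\theta_j^i\Big|\le C(u+tS+t^{q-1}E),\qquad j\le q.
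$$

The basis matrix in (5) has a bounded inverse on the compact set $\mathcal B$. Hence $S\le C(u+tS+t^{q-1}E)$.

Finally, $a_k=-\log(1-G_k/\pi_k)/(t\theta_d)$, which gives

$$
|\tilde a-a|\le C\big(|\tilde G-G|/t+|\tilde\pi-\pi|+|\varepsilon|\big).
$$

For $J<2K$ it follows that $E\le C\{(|\tilde G-G|/t)^r+|\tilde\pi-\pi|+S\}$. Since $q\ge2$, every multiple of $S$ on the right is absorbed when $t_0$ is small. $\square$

**Theorem 1 (Upper bound).** *Assume A–E and $1\le m\le n$. If $J<2K$, then*

$$
R_{\rm b}(m,n)\le C\{n\min(s_1,s_2)\}^{-1/2},\qquad R_{\rm a}(m,n)\le C(ns_1)^{-1/2}.
$$

*These bounds are attained with labels from any one designated arm. If $J\ge2K$, the bound $Cn^{-1/2}$ is attained without labels.*

*Proof.* Since $\mathcal B$ is bounded, it suffices to treat large $n$. All $O_p$ terms below are uniform in the parameters and in $m$.

The inequality of Bitouzé, Laurent and Massart [13], with failure and censoring interchanged, states that

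$$
P\Big(\sqrt n\sup_uP(T>u)\,|\hat S_U(u)-S_U(u)|>y\Big)\le2.5\,e^{-2y^2+Cy}
$$

for an absolute constant $C$. By D and E, $\hat S_U/S_U=1+O_p(n^{-1/2})$ uniformly on $[0,t_0]$.

With $S_U$ in place of $\hat S_U$, the variables $w_i$ in arm $j$ have mean $F_j$, and the variables $w_i1\{Z_i=k\}$ in arm $d$ have mean $G_k$. They are nonnegative and bounded, with mean and variance $O(t)$. By the inequalities of Markov and Chebyshev, an average of $N$ of them has error $O_p(\min\{t,\sqrt{t/N}\})$. Estimating $S_U$ adds $O_p(tn^{-1/2})$. Each arm has order $n$ patients with probability tending to one. For the blind design, this proves

$$
|\hat F-F|=O_p(\sqrt{t/n}),\qquad|\hat G-G|=O_p(tb),\qquad|\hat\pi-\pi|=O_p(m^{-1/2}). \tag{7}
$$

For the adaptive design with $m\ge2$, condition on all data and all latent classes. The mean of $\hat G_k$ is then the average of $w_i1\{Z_i=k\}$ over the whole arm. Its variance is at most $\hat F_d^2/\lfloor m/2\rfloor$. So its error is $O_p(tm^{-1/2}+\sqrt{t/n})$. As $nt=t_0ns_1\ge t_0m$, (7) holds again. For $m=1$, (7) already holds with $\hat G=\hat\pi=0$.

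By (7), the criterion (3) is $O_p(1)$ at the truth, and hence at its minimizer. The triangle inequality and Lemma 2 give

$$
|\hat\beta-\beta|=O_p\big((nt)^{-1/2}+t^{J-1}m^{-1/2}+t^{J-1}b^r\big).
$$

For $J\ge2K$, only the first term occurs and $t=t_0$.

For $J<2K$, the inequality $s\le s_1$ gives $s^{J-1}m^{-1/2}\le(ns)^{-1/2}$. This settles the adaptive case, where $b^r\le m^{-1/2}$. In the blind case we also have $s\le s_2$, which means that $ns^{2J-1}\le1$ or $ns^{2J-1-r}\le m^r$. Either inequality gives $s^{J-1}(1+ms)^{-r/2}\le(ns)^{-1/2}$. $\square$

The same proof applies to a simple random subsample of $m$ labels, using those that fall in arm $d$. It also shows that the rate for $m=1$ is attained with no labels.

### 3.3 The Lower Bound

Let $J<2K$. We first construct pairs of mixing laws with prescribed moment differences. We then turn them into survival models that have different coefficients but, after an initial period, exactly the same unlabelled survival curves.

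Put $z^0=(0,\dots,0,1)\in\mathbb R^J$.

**Lemma 3 (Two families of mixing laws).** *In each of the cases below, there are probability vectors $\pi$ and $\tilde\pi(\tau)$ with entries above $\eta$, and points $\xi(\tau,z),\tilde\xi(\tau,z)\in\mathbb R^K$, all real analytic near $(\tau,z)=(0,z^0)$, such that*

$$
\Lambda\psi=\sum_k\tilde\pi_k\psi(\tilde\xi_k)-\sum_k\pi_k\psi(\xi_k)
$$

*satisfies*

$$
\Lambda v^i=\tau^pz_i\quad(1\le i\le J),\qquad|\Lambda\psi|\le C|\tau|^p\|\psi\|. \tag{8}
$$

*Here $[-M,M]$ is a fixed interval containing all the points. Moreover, $\tilde\xi-\xi$ is $\tau^\gamma$ times an analytic function. The cases are:*

*(a) $p=\gamma=1$ and $\tilde\pi-\pi=O(\tau)$;*

*(b) $p=r!$, $\gamma=p/r$ and $\tilde\pi=\pi$.*

*Proof.* The inequality in (8) follows from the other assertions and Lemma 1. We prove those assertions, starting with (b).

*Cluster sizes.* Let $D=\min(J,2K-J)$. Then $D\le J\le rD$ and $D\equiv J\pmod2$. So we can write $J=r_1+\dots+r_D$ with positive odd integers $r_l\le r$. Assign $k_l=(r_l+1)/2$ classes to a cluster centred at the integer $l$. This uses $(J+D)/2\le K$ classes. Any remaining class has weight $1/K$ and $\xi_k=\tilde\xi_k=0$.

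By Hermite interpolation of $\psi'$, the $J$ functionals $\psi^{(i)}(l)/i!$, for $1\le i\le r_l$, are coordinates on the polynomials of degree at most $J$ modulo constants. Thus there are numbers $y^0_{li}$ such that, for these polynomials,

$$
\sum_l\sum_{i\le r_l}y^0_{li}\frac{\psi^{(i)}(l)}{i!}=\text{the coefficient of }v^J\text{ in }\psi.
$$

Taking $\psi'(v)=(v-l)^{-1}\prod_{l'}(v-l')^{r_{l'}}$ shows that $y^0_{l,r_l}\ne0$.

*One cluster.* Start with $k_l$ distinct points, symmetric about zero, each of mass $1/K$. The map from points and masses to the moments of orders $0,\dots,2k_l-1$ has a nonsingular confluent Vandermonde Jacobian. We can therefore change the last moment slightly and keep the others fixed. This gives points $u_k$ and masses $\pi_k>\eta$, with total mass $k_l/K$, whose odd moments vanish below order $r_l$ but not at order $r_l$. Since $r_l$ is odd, we can rescale the points by a real factor so that $2\sum\pi_ku_k^{r_l}=y^0_{l,r_l}$.

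Consider the map

$$
(\zeta,\tilde\zeta)\longmapsto\Big(\sum_k\pi_k(\tilde\zeta_k^{\,i}-\zeta_k^i)\Big)_{1\le i\le r_l},
$$

where the sum is over this cluster. At $(-u,u)$ its value is $(0,\dots,0,y^0_{l,r_l})$. A nonzero signed measure that annihilates all polynomials of degree at most $2k_l-2$ has at least $2k_l$ atoms. Hence the points $\pm u_k$ are distinct. The map therefore has full rank at $(-u,u)$, and it has a local analytic right inverse.

*Assembly.* Put $b_l=\tau^{p/r_l}$; the exponent is an integer and is at least $\gamma$. For $(\tau,y)$ near $(0,y^0)$, use the right inverse to make the $i$th moment difference in cluster $l$ equal to $b_l^{r_l-i}y_{li}$. Set $\xi_k=l+b_l\zeta_k$ and $\tilde\xi_k=l+b_l\tilde\zeta_k$. For every polynomial $\psi$, expansion at the cluster centres gives

$$
\tau^{-p}\Lambda\psi=\sum_l\sum_{i\le r_l}y_{li}\frac{\psi^{(i)}(l)}{i!}+O(\tau),
$$

and this expression is analytic in $(\tau,y)$. At $\tau=0$, the vector $z=(\tau^{-p}\Lambda v^i)_{i\le J}$ is an invertible linear function of $y$ that sends $y^0$ to $z^0$. The implicit function theorem expresses $y$ analytically in terms of $(\tau,z)$. This proves (b).

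*Case (a).* If $J\le K$, then $r=1$ and (b) gives (a). Let $K<J<2K$. Take the divided difference of order $J$ at the nodes $1,\dots,K$, with the first $J+1-K$ nodes doubled. It has the form

$$
\sum_k\{c_k\psi(k)+y^0_k\psi'(k)/K\},
$$

where $\sum c_k=0$ and $y_k^0\ne0$ at each doubled node. It sends $(v^i)_{i\le J}$ to $z^0$.

Put $\pi_k=1/K$, $\tilde\pi_k=\pi_k+\tau c_k$ and $\tilde\xi=\xi+\tau y$. Then $z=(\tau^{-1}\Lambda v^i)_{i\le J}$ is analytic in $(\tau,\xi,y)$. It equals $z^0$ at $\tau=0$, $\xi_k=k$, $y=y^0$.

Its derivative in $(\xi,y)$ at that point is onto. Otherwise, a nonconstant polynomial $\psi$ of degree at most $J$ would satisfy $\psi'(k)=0$ and $y_k^0\psi''(k)=0$ for every $k$. Then $\psi'$ would have $J+1$ zeros counted with multiplicity, which is impossible. The implicit function theorem gives an analytic solution $(\xi,y)$ in terms of $(\tau,z)$. $\square$

**Lemma 4 (Exact matching).** *Fix $\beta\ne0$ and either family of Lemma 3. There are $\kappa\ne0$, $c_0>0$ and an analytic function $z(t,\omega,\tau)$ on a neighbourhood of $[0,1]\times[-c_0,c_0]^2$ such that*

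$$
H_k=t\{1+\omega\xi_k(\tau,z)\},\qquad
\tilde H_k=t\{1+\omega\tilde\xi_k(\tau,z)\},\qquad
\varepsilon=\kappa\tau^p\omega^Jt^{J-1}
\tag{9}
$$

*satisfy*

$$
\sum_k\tilde\pi_k\exp\{-e^{(\beta+\varepsilon)x_j}\tilde H_k\}
=\sum_k\pi_k\exp\{-e^{\beta x_j}H_k\},\qquad j\le J.
\tag{10}
$$

*Moreover, $z_i=O(t^{J-i})$ on this set.*

*Proof.* Put $\rho=\omega t$, and for now regard $z$ as a free variable. Multiply the difference of the two sides of (10) by $e^{\theta_jt}$ and split it into two parts.

The change of mixing law contributes

$$
\Lambda e^{-\theta_j\rho v}=\tau^p\Big\{\sum_{i=1}^J\frac{(-\theta_j)^i}{i!}\rho^iz_i+\rho^{J+1}A_j\Big\}.
$$

Here $A_j$ is analytic. Indeed, the Taylor remainder divided by $\rho^{J+1}$ is entire in $(\rho,v)$. Applying $\Lambda$ to it gives an analytic function that is $O(|\tau|^p)$ by (8), and so is divisible by $\tau^p$.

The change of coefficient contributes

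$$
-\varepsilon t\,x_j\theta_j\sum_k\tilde\pi_k(1+\omega\tilde\xi_k)\int_0^1
\exp\{u\varepsilon x_j+\theta_jt-\theta_je^{u\varepsilon x_j}\tilde H_k\}\,du .
$$

The sum equals one at $\omega=0$. Since $\varepsilon t=\kappa\tau^p\rho^J$, this contribution is $-\kappa\tau^p\rho^J(x_j\theta_j+\omega B_j)$, with $B_j$ analytic.

The matrix $V=((-\theta_j)^i/i!)_{j,i\le J}$ is invertible. Put $g=V^{-1}(x_j\theta_j)_j$. By (5), $g_J\ne0$, and we take $\kappa=1/g_J$. Then (10) holds whenever

$$
z_i=\rho^{J-i}\big\{\kappa g_i+\omega\,[V^{-1}(\kappa B-tA)]_i\big\},\qquad i\le J. \tag{11}
$$

This system has the form $z=z^0+\omega\Gamma(t,\omega,\tau,z)$, with $\Gamma$ analytic. For small $\omega$ and $\tau$, the right side is a contraction of a fixed closed ball about $z^0$, uniformly in $t\in[-1,2]$. Its fixed point is analytic by the implicit function theorem. The last assertion follows from (11). $\square$

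**Theorem 2 (Lower bound).** *Assume A–E and $1\le m\le n$. If $J<2K$, then*

$$
R_{\rm b}(m,n)\ge c\{n\min(s_1,s_2)\}^{-1/2},\qquad R_{\rm a}(m,n)\ge c(ns_1)^{-1/2}.
$$

*For every $J$, both errors are at least $cn^{-1/2}$.*

*Proof.* We use Le Cam's two-point method. Suppose that two admissible models have coefficients $\beta$ and $\beta+\varepsilon$, and that their Kullback–Leibler divergence is below $2(1-2\alpha)^2$ under every design of the given kind. By Pinsker's inequality, their total variation distance is below $1-2\alpha$. The minimax error is then at least $|\varepsilon|/2$.

We may reveal $T_i\wedge1$ and $U_i$, since they determine $(Y_i,\delta_i)$ almost surely. The $U_i$ contribute no divergence. By C and D, the divergence for one labelled patient in any arm is at most

$$
C\Big\{|\tilde\pi-\pi|^2+\varepsilon^2+\sum_k\int_0^1(\tilde h_k-h_k)^2\Big\}. \tag{12}
$$

Fix $\beta$ in the interior of $\mathcal B$. Revealing all labels and changing only $\beta$ proves the bound $cn^{-1/2}$. From now on, $J<2K$.

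*Step 1: two survival models.* Take $s\in(0,1]$ and small $\omega_0,\tau_0>0$. For $t\in[s,1]$, define $H_k(t)$ and $\tilde H_k(t)$ by (9), along the paths

$$
\begin{array}{lll}
\text{family (a):}&\tau(t)=\tau_0,&\omega(t)=\omega_0(s/t)^{(J-1)/J};\\[2pt]
\text{family (b):}&\tau(t)=\tau_0(s/t)^{(J-1)/p},&\omega(t)=\omega_0.
\end{array}
$$

Extend the cumulative hazards linearly to the origin on $[0,s]$. In both families, $\tilde\pi$ does not depend on time, and neither does

$$
\varepsilon=\kappa\,\tau_0^p\,\omega_0^J\,s^{J-1}.
$$

Along either path, $|t\omega'(t)|\le C\omega(t)$ and $|t\tau'(t)|\le C\tau(t)$. Differentiating (9) shows that all baseline hazards are $1+O(\omega_0)$. Fix $\omega_0$ so small that D holds. Conditions B and C hold when $\tau_0$ is small.

On $[s,1]$, the difference $\tilde H_k-H_k$ is $t\omega\tau^\gamma$ times an analytic function of $(t,\omega,\tau)$. Hence, almost everywhere on $[0,1]$,

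$$
|\tilde h_k(t)-h_k(t)|\le C\,\tau(t\vee s)^\gamma. \tag{13}
$$

*Step 2: unlabelled patients.* By (10), the two survival functions agree on $[s,1]$ in every arm. The laws of $T\wedge1$ can therefore differ only on $[0,s]$.

For $t<s$, the first model has density $\sum_k\pi_k\psi(\xi_k)$ in arm $j$, where the $\xi_k$ are evaluated at time $s$ and

$$
\psi(v)=\theta_j(1+\omega_0v)\exp\{-\theta_jt(1+\omega_0v)\}.
$$

We have $\psi^{(i)}=O(s^{i-1})$ for $1\le i\le J+1$. Lemma 4 gives $\Lambda v^i=O(\tau_0^ps^{J-i})$ for $i\le J$. Expand $\psi$ at zero to degree $J$, and apply (8) to the remainder. This yields

$$
\Lambda\psi=O(\tau_0^ps^{J-1})=O(|\varepsilon|).
$$

Changing the coefficient moves the density by a further $O(|\varepsilon|)$. Both densities are bounded away from zero, so the divergence for one unlabelled patient is at most

$$
C\varepsilon^2s\le C\tau_0^{2p}s^{2J-1}. \tag{14}
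$$

*Step 3: adaptive labels.* Use family (a). Given all unlabelled data, the classes are independent. For a patient in arm $j$ with $T\wedge1=t$, the conditional class probabilities are proportional to

$$
\pi_k\{\theta_jh_k(t)\}^{1\{t<1\}}e^{-\theta_jH_k(t)}.
$$

They are bounded away from zero. By (13) and Lemma 3(a), they differ between the two models by $O(\tau_0)$, uniformly in $t$ and $j$. Each new label therefore adds at most $C\tau_0^2$ to the divergence, however the patient was selected.

By the chain rule and (14), the total divergence is at most $C\tau_0^2(ns^{2J-1}+m)$. Take $s=s_1$ and $\tau_0=c_1m^{-1/2}$, with $c_1$ a small constant. The divergence is then at most $Cc_1^2$, and $|\varepsilon|\asymp(ns_1)^{-1/2}$. Thus

$$
R_{\rm b}\ge R_{\rm a}\ge c(ns_1)^{-1/2}.
$$

*Step 4: blind labels.* It remains to treat the case $s_2<s_1$, in which $s_2<1$. Use family (b), and put $\sigma=\tau_0^\gamma$, so that $|\varepsilon|\asymp\sigma^rs^{J-1}$. By (13) and (4),

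$$
\int_0^1(\tilde h_k-h_k)^2\le C\sigma^2\int_0^1\min(1,s/t)^{2(J-1)/r}\,dt\le C\sigma^2s.
$$

Also $\varepsilon^2\le C\sigma^2s$ and $\tilde\pi=\pi$. Condition on the doses and the labelled set, whose law is the same in both models. By (12) and (14), the total divergence is at most

$$
C(n\sigma^{2r}s^{2J-1}+m\sigma^2s).
$$

Take $s=s_2$ and $\sigma=c_1(ns^{2J-1})^{-1/(2r)}$. The definition of $s_2$ gives $\sigma\le c_1$, and

$$
n\sigma^{2r}s^{2J-1}=c_1^{2r},\qquad
m\sigma^2s=c_1^2\Big(\frac{m^r}{ns^{2J-1-r}}\Big)^{1/r}\le c_1^2.
$$

For a small constant $c_1$, the two-point bound applies with $|\varepsilon|\asymp(ns_2)^{-1/2}$. $\square$

Theorems 1 and 2 together prove (1).

## 4 Applications To Trial Designs

All statements in this section follow from Theorems 1 and 2 under conditions A–E.

### 4.1 Effect Of The Number Of Labels

For $J<2K$, put $m_1=n^{1/(2J-1)}$ and $m_2=n^{r/\{2J(r-1)+1\}}$. Then

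$$
R_{\rm b}(m,n)\asymp
\begin{cases}
n^{-\frac{J-1}{2J-1}},&m\le m_1,\\[3pt]
n^{-1/2}\,(n/m^r)^{\frac1{2(2J-1-r)}},&m_1\le m\le m_2,\\[3pt]
n^{-1/2}\,(n/m)^{\frac1{4J-2}},&m\ge m_2.
\end{cases}
$$

The first $m_1$ blind labels do not improve the rate. The adaptive rate is the third expression for every $m$.

If $J\le K$, then $m_2=n$, and adaptive labelling improves the rate whenever $1\ll m\ll n$. If $K<J<2K$, then $m_2$ is a power of $n$ with exponent below one. Beyond it, blind labels from one arm achieve the rate of the best adaptive design.

### 4.2 Responders And Non-Responders

For $K=2$, the rates are as follows.

| Arms | Number of labels | Blind | Adaptive |
|---|---|---|---|
| 2 | $m\le n^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}m^{-1/6}$ |
| 2 | $m\ge n^{1/3}$ | $(mn)^{-1/4}$ | $n^{-1/3}m^{-1/6}$ |
| 3 | $m\le n^{1/5}$ | $n^{-2/5}$ | $n^{-2/5}m^{-1/10}$ |
| 3 | $n^{1/5}\le m\le n^{3/13}$ | $n^{-1/4}m^{-3/4}$ | $n^{-2/5}m^{-1/10}$ |
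| 3 | $m\ge n^{3/13}$ | $n^{-2/5}m^{-1/10}$ | $n^{-2/5}m^{-1/10}$ |
| 4 or more | any | $n^{-1/2}$ | $n^{-1/2}$ |

With two arms and a random subsample of $m=n^{2/3}$ labels, the labelled and unlabelled samples each give the rate $n^{-1/3}$ on their own. Together they give $n^{-5/12}$. In the middle regime for three arms, the error falls faster than $m^{-1/2}$ as labels are added.

For a fixed blind fraction $\lambda=m/n$ and large $n$, the quantity $nR_{\rm b}^2$ has order $\lambda^{-1/2}$ with two arms and $\lambda^{-1/5}$ with three. In these trials, no estimator has a uniform root-$n$ guarantee whose constant stays bounded as $\lambda\to0$.

### 4.3 Four Response Categories

For $K=4$, we have $r=1$ up to four arms, and root-$n$ estimation needs no labels from eight arms onward. The remaining cases are these.

| Arms | $r$ | $m_1$ | $m_2$ | Middle rate |
|---|---|---|---|---|
| 5 | 3 | $n^{1/9}$ | $n^{1/7}$ | $n^{-5/12}m^{-1/4}$ |
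| 6 | 3 | $n^{1/11}$ | $n^{3/25}$ | $n^{-7/16}m^{-3/16}$ |
| 7 | 7 | $n^{1/13}$ | $n^{7/85}$ | $n^{-5/12}m^{-7/12}$ |

## 5 Conclusion and Discussion

### 5.1 Conclusion

Under conditions A–E, we have determined the minimax rate for a common dose effect for all numbers of classes, arms and labels. Two obstructions account for it. The first perturbs every patient's conditional class probabilities only slightly, and it limits every design. The second keeps the class weights fixed and concentrates the change in the hazards at early times. It limits blind designs, which label few early failures.

### 5.2 Discussion

The common-coefficient model is a submodel of the Dual Cox model, so Theorem 2 also bounds the error for either class-specific coefficient. If those coefficients range freely over $\mathcal B$, ordinary label switching gives a stronger bound. Take equal weights and baselines, and compare $(\beta+\varepsilon,\beta)$ with $(\beta,\beta+\varepsilon)$. The unlabelled laws coincide, and the argument of Step 3 gives an error of order at least $m^{-1/2}$, whatever $n$ is. Some restriction, such as a common effect, is therefore needed before unlabelled patients can improve the worst-case rate.

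Our bounds are uniform over the parameters. They limit extensions of the pointwise statement in [1], and they make no claim about its fitting algorithm. We have not identified the constants, which may be large, and the estimator uses the bounds in B–D. The upper bound also uses a scalar dose, a coefficient separated from zero, and independence of class and arm. The rates without these restrictions, or with smooth baselines, are not determined here.
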